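# Optimal Complexity of Manifold Identification for Sparse Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial forward-backward splitting solves $\ell_1$-regularized least squares in two phases. It first identifies a manifold containing the solution, and then converges linearly if the Hessian is well conditioned on that manifold. We ask how long the first phase must last under the hypothesis that makes the second phase fast. Let $L$ be the Lipschitz constant of the gradient, $R$ a bound on the norm of the solution, and $\omega$ the margin of the inactive coordinates. Restarted acceleration needs on the order of $(LR/\omega)^{1/2}$ iterations, and no momentum sequence in $[0,1]$ improves this exponent. We show that the optimal exponent is $2/5$. For fixed conditioning on the manifold, a randomized method identifies the manifold with $(LR/\omega)^{2/5}$ gradient evaluations, up to logarithmic factors. A matching lower bound holds for all randomized methods.

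## 1 Introduction

This paper concerns the problem

$$(\text{Problem }\ell_1\text{-LS})\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ F(x)=f(x)+\rho\|x\|_1,\qquad f(x)=\tfrac12\|Ax-b\|^2,$$

where $\rho>0$. The gradient of $f$ takes the same value $h^*$ at every minimizer. Following Hale, Yin and Zhang [1], let

$$E=\{i:|h_i^*|=\rho\},\qquad D=\{i:|h_i^*|<\rho\}.$$

Every minimizer vanishes on $D$, and its nonzero entries have the signs of $-h^*$. The vectors with these two properties form the *optimal manifold*. The least slack $\rho-|h_i^*|$ over $i\in D$ is the *margin*.

### 1.1 Background

Johnstone and Moulin [2] studied inertial forward-backward splitting,

$$(\text{I-FBS})\qquad y^{k+1}=x^k+\alpha_k(x^k-x^{k-1}),\qquad x^{k+1}=\operatorname{prox}_{\lambda_k\rho\|\cdot\|_1}\big(y^{k+1}-\lambda_k\nabla f(y^{k+1})\big),$$

a family that includes ISTA and FISTA [4]. They estimate the time to reach the optimal manifold by a quantity of order $\omega^{-2}$, where $\omega$ is the margin. They then assume that the smallest eigenvalue $l_E$ of $A_E^TA_E$ is positive. With tuned momentum, the remaining work is $O(\sqrt{L/l_E}\log(1/\epsilon))$.

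In this analysis $l_E$ plays no part in the first phase. Yet when $L/l_E$ is moderate and the margin is small, the first phase accounts for almost all of the bound. This suggests a question.

> If the Hessian is well conditioned on the unknown set $E$, how many gradient evaluations are needed to find $E$?

### 1.2 Contributions of this Paper

Let $\kappa$ bound $L/l_E$ and let $M=LR/\omega$.

In the first part of the paper we give a randomized method that identifies the manifold with $O(\kappa^3M^{2/5})$ gradient evaluations, up to logarithms (Theorem 4.1). It needs no bound on $|E|$, no restricted isometry property and no strict complementarity. The method repeatedly builds a substitute for $E$: a set on which the Hessian is well conditioned and outside which the solution has small $\ell_1$-norm.

In the second part we prove that every randomized method needs $M^{2/5}/(\log M)^{O(1)}$ evaluations, even when $\kappa=2$ (Theorem 5.1). The proof hides an integer vector near the kernel of a Wishart matrix and encodes that vector in $E$.

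For each fixed $\kappa\ge2$, the complexity of reaching accuracy $\epsilon$ is then

$$\min\Big\{\,n,\ \ (LR^2/\epsilon)^{1/2},\ \ (LR/\omega)^{2/5}\Big\}$$

up to logarithmic factors (Corollary 5.5). These results count gradient evaluations. Our method solves explicit convex programs between evaluations, and we make no claim about its practical running time.

Section 2 fixes the model. Section 3 discusses earlier results and the limits of I-FBS. Sections 4 and 5 prove the upper and lower bounds.

## 2 Preliminaries

### 2.1 Notation and Definitions

We write $Q=A^TA$, $[n]=\{1,\dots,n\}$ and $F^*=\min F$. For $S\subset[n]$, $I_S$ is the coordinate projector and $Q_{SS}$ is the principal submatrix. Unmarked norms are Euclidean or spectral, and $\operatorname{sgn}0=1$.

A *query* returns $\nabla f(x)$ at a chosen point. Once $\nabla f(0)$ is known, a query is equivalent to a product with $Q$. An algorithm is given $n,\rho,L,\kappa,R,\omega$. It may choose its queries adaptively, using randomness and arbitrary computation. It *identifies the manifold* if it outputs $E$ and the signs of $h^*_E$.

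### 2.2 Properties of Sparse Least Squares

**Assumption LS.** We have $Q\preceq LI$ and $Q_{EE}\succeq(L/\kappa)I$, with $\kappa\ge1$. The minimizer $x^*$, which is then unique, satisfies $\|x^*\|\le R$. Moreover $0<\omega\le\rho$, $\rho-|h_i^*|\ge\omega$ for all $i\in D$, and $M=LR/\omega\ge2$.

Expanding $f$ about $x^*$ gives

$$F(x)-F^*=\tfrac12\|A(x-x^*)\|^2+\sum_i\big(\rho|x_i|+h_i^*x_i\big)\ \ge\ \tfrac12\|A(x-x^*)\|^2+\omega\|x_D\|_1.\tag{2.1}$$

In particular,

$$F(x)-F^*\le\frac{\omega^2}{32L}\quad\Longrightarrow\quad\|\nabla f(x)-h^*\|\le\frac\omega4.\tag{2.2}$$

One query at such a point identifies the manifold, because $E=\{i:|\nabla f(x)_i|>\rho-\omega/2\}$ and the signs agree on $E$.

**Lemma 2.1.** *Let $L=1$ and $0<\ell\le1$. If $Q_{SS}\succeq\ell I$ and $U=[n]\setminus S$, then $Q+I_U\succeq(\ell/3)I$.*

*Proof.* For every $y$ we have $\sqrt\ell\,\|y_S\|\le\|Ay\|+\|y_U\|$. Hence $\ell\|y\|^2\le2\|Ay\|^2+3\|y_U\|^2$. ∎

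## 3 Identification by I-FBS

### 3.1 Known Identification Results

For ISTA with step $1/L$, the number of iterates that are nonzero on $D$ is $O(M^2)$ [1, 5]. The estimate in [2] is an inertial analogue. Its authors report errors in the proof, and their revision [3] states finite identification without an explicit bound. We use neither result.

Identification and local rates for inertial methods are also studied in [6, 7]. If $f$ is strongly convex on the whole space, the identification time is logarithmic in $M$ but grows with the global condition number [8]. Assumption LS allows that number to be infinite. The exactly optimal composite methods of [9, 10] treat the convex and strongly convex classes and do not exploit $\omega$ or $l_E$.

By (2.2), FISTA identifies the manifold in $O(M)$ queries. Standard restarting [11] does better. Write $\Delta=F(x)-F^*$. Then (2.1) and Lemma 2.1 give

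$$\|x-x^*\|^2\le3\kappa\big(2\Delta/L+\Delta^2/\omega^2\big).$$

Thus FISTA halves a distance bound $r$ in $O(\sqrt\kappa+\kappa^{1/4}\sqrt{Lr/\omega})$ iterations. Summing over the halvings gives identification in $O(\kappa^{1/4}\sqrt M+\sqrt\kappa\log M)$ queries. This is the best dependence on $M$ that we know how to obtain from earlier work.

### 3.2 A Square-Root Barrier

Changing the momentum or the restart rule cannot improve this exponent.

**Proposition 3.1.** *Let $0<\omega\le1/10$, $A=(1,\ 1-\omega)$, $b=2$ and $\rho=1$. Then $x^*=(1,0)$, and Assumption LS holds with $L=\kappa=2$ and $R=1$. For $x^0=x^1=0$, $\lambda_k=1/L$ and any $\alpha_k\in[0,1]$, the iterates of I-FBS satisfy $x_2^k>0$ for $2\le k\le\sqrt M$.*

*Proof.* The first claim follows from $\nabla f(1,0)=-(1,1-\omega)$. Put $r_k=Ax^k-1$ and $t_k=(1-\omega)x_1^k-x_2^k$. Replace soft thresholding by subtraction of $1/2$, which is valid whenever both resulting entries are positive. Then

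$$t_{k+1}-t_k=\alpha_k(t_k-t_{k-1})+\tfrac\omega2,\qquad r_{k+1}=\big(\omega-\tfrac{\omega^2}2\big)\big(r_k+\alpha_k(r_k-r_{k-1})\big)-\tfrac{\omega(1-\omega)}2.$$

By induction, $|r_k|\le3.5\,\omega$ and $0\le t_k\le\omega k^2/4\le1/2$ in the stated range. Hence both $\|A\|^2x_1^k=1+r_k+(1-\omega)t_k$ and $\|A\|^2x_2^k=(1-\omega)(1+r_k)-t_k$ are positive. ∎

## 4 A Faster Identification Method

**Theorem 4.1.** *Suppose that Assumption LS holds, and let $0<\eta\le1/2$. There is a randomized algorithm that identifies the manifold with probability at least $1-\eta$, using*

$$O\big(\kappa^3M^{2/5}\log^5(n\kappa M/\eta)\big)$$

*queries.*

Throughout this section we rescale so that $L=R=1$, and hence $M=1/\omega$.

The method alternates between two procedures. The first solves the problem approximately, given a substitute for $E$. The second uses approximate dual solutions to build a better substitute.

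### 4.1 Restricting the Dual Variable

Let $p^*=-h^*$. Call a closed convex set $P$ *admissible* if $p^*\in P\subset[-\rho,\rho]^n$. For such a set define

$$g_P(x)=\max_{p\in P}\langle p,x\rangle,\qquad F_P=f+g_P.$$

We have $\langle p^*,x\rangle\le g_P(x)\le\rho\|x\|_1$, with equality throughout at $x^*$. Since $x^*$ minimizes $f+\langle p^*,\cdot\rangle$, it also minimizes $F_P$, with value $F^*$.

We measure the error of $p\in P$ by the affine function

$$\Delta(p)=\rho\|x^*\|_1-\langle p,x^*\rangle\ \ge\ \sum_i(\rho-|p_i|)\,|x_i^*|\ \ge\ 0.\tag{4.1}$$

An *$\epsilon$-solver* is a procedure that takes any admissible $P$ and returns $x\in\mathbb R^n$ and $p\in P$ with $F_P(x)-F^*+\Delta(p)\le\epsilon$.

### 4.2 Partial Proximal Steps

The next lemma computes a proximal step in which only the coordinates in a set $U$ are penalized. Each index released from $U$ costs one well-conditioned linear solve.

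**Lemma 4.2.** *Let $\ell,\mu\in(0,1]$, let $P$ be admissible, and suppose that $Q+I_{U_0}\succeq\ell I$. Given $U\subset U_0$ and $y\in\mathbb R^n$, one can compute $x^+$ and $p^+\in\partial g_P(x^+)$ such that*

$$\big\|\nabla f(x^+)+\mu x^++p^+-I_U(y-x^+)\big\|\le\mu.\tag{4.2}$$

*This takes $O(\ell^{-1}\log((2+\|y\|)/\mu))$ queries. There is also a one-time cost of $O(\ell^{-1}\log(2n/(\ell\mu)))$ queries for each index of $U_0\setminus U$.*

*Proof.* Let $T=U_0\setminus U$, $H_0=Q+I_{U_0}+\mu I$ and $H=H_0-I_T$. Then $\ell I\preceq H_0\preceq3I$ and $H\succeq\mu I$. Let $Z$ have columns $H_0^{-1}e_i$ for $i\in T$, and let $Z_T$ consist of its rows in $T$. The Woodbury identity gives

$$H^{-1}=H_0^{-1}+Y,\qquad Y=Z(I-Z_T)^{-1}Z^T,\qquad(I-Z_T)^{-1}=I+(H^{-1})_{TT}.$$

Thus $Y\succeq0$, $\|Z\|\le1/\ell$ and $\|(I-Z_T)^{-1}\|\le2/\mu$.

Compute each column of $Z$ by gradient descent, to within a small constant multiple of $(\ell\mu)^2/\sqrt n$. This is the one-time cost. It yields a symmetric $\widetilde Y$ with $\|\widetilde Y-Y\|\le1/9$. The known matrix $C=\widetilde Y+\frac29I$ then satisfies

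$$\tfrac19I\preceq C\preceq H^{-1}\preceq\tfrac9\ell C.$$

Now minimize $F_P(w)+\frac\mu2\|w\|^2+\frac12\|I_U(w-y)\|^2$ by forward-backward splitting in the metric $C^{-1}$, with unit step and starting from $0$. The smooth part has Hessian $H$. Each step therefore uses one query and contracts by the factor $1-\ell/9$ in that metric. Comparison with $x^*$ shows that the minimizer has norm at most $(2+\|y\|)/\sqrt\mu$.

A step from $w$ to $x^+$ produces a subgradient $p^+\in\partial g_P(x^+)$. The vector in (4.2) then equals $(C^{-1}-H)(w-x^+)$, whose norm is at most $3\|w-x^+\|_{C^{-1}}$. The query bound follows. ∎

### 4.3 An Inertial Method that Releases Large Coordinates

We use Güler's accelerated proximal point method [12], with the momentum damping of [13]. Here a step is shortened when a coordinate reaches a threshold $\tau$, and that coordinate is then released.

Fix $U_0$, an integer $N\ge1$ and $\tau>0$, and put $\mu=\tau^2/(44N^2)$. Start with $U=U_0$, $s=0$, $x=z=0$ and any $p\in P$. While $s<N^2$, do the following.

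1. Let $a\ge1$ solve $a^2=s+a$, and put $y=(sx+az)/(s+a)$.
2. Obtain $x^+$ and $p^+$ from Lemma 4.2, and put $v=I_U(y-x^+)$.
3. Let $\theta$ be the largest number in $(0,1]$ with $\|z-\theta av\|_\infty\le\tau$.
4. Update simultaneously
$$x\leftarrow\frac{(1-\theta)sx+\theta(s+a)x^+}{s+\theta a},\quad p\leftarrow\frac{sp+\theta ap^+}{s+\theta a},\quad z\leftarrow z-\theta av,\quad s\leftarrow s+\theta a.$$
5. Remove from $U$ every $i$ with $|z_i|=\tau$, and set those $z_i$ to zero.

**Lemma 4.3.** *Suppose that $Q+I_{U_0}\succeq\ell I$ with $0<\ell\le1$, and that*

$$\sum_{i\in U_0}\min\{\tau|x_i^*|,\,|x_i^*|^2\}\le N\tau^2\le1.\tag{4.3}$$

*Then the procedure above is a $(2\tau^2/N)$-solver. It uses $O(N\ell^{-1}\log(2nN/(\ell\tau)))$ queries.*

*Proof.* Let $G=F_P+\frac\mu2\|\cdot\|^2$, and define the Lyapunov function

$$\Psi=s\big[G(x)-F^*+\Delta(p)\big]+\sum_{i\in U}\psi_i(z_i),\qquad\psi_i(t)=\tfrac12t^2-tx_i^*+\min\{\tau|x_i^*|,|x_i^*|^2\}.$$

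Whichever term attains the minimum,

$$\psi_i(t)\ge t^2/4\quad\text{for }|t|\le\tau.\tag{4.4}$$

Thus all terms of $\Psi$ are nonnegative. Initially $\Psi\le N\tau^2$.

*One iteration.* We have $p^+\in P$ and $g_P(x^+)=\langle p^+,x^+\rangle$. Strong convexity absorbs the residual in (4.2), so for every $u$,

$$G(u)\ge G(x^+)+\langle v,u-x^+\rangle+\big[g_P(u)-\langle p^+,u\rangle\big]-\tfrac\mu2.$$

The bracket is nonnegative, and it equals $\Delta(p^+)$ at $u=x^*$. Add $s$ times this inequality at $u=x$ to $a$ times the inequality at $u=x^*$. Using $G(x^*)\le F^*+\mu/2$ and $\langle v,x^+-y\rangle=-\|v\|^2$, we obtain

$$(s+a)\big(G(x^+)-F^*\big)+a\Delta(p^+)\le s\big(G(x)-F^*\big)-a^2\|v\|^2+a\langle v,z-x^*\rangle+(s+a)\mu.$$

On the other hand,

$$\sum_{i\in U}\big[\psi_i(z_i-av_i)-\psi_i(z_i)\big]=\tfrac12a^2\|v\|^2-a\langle v,z-x^*\rangle.$$

So Step 4 with $\theta=1$ would increase $\Psi$ by at most $(s+a)\mu$. By convexity of $G$ and the $\psi_i$, the same bound holds for every $\theta\in(0,1]$. Since $a\le\sqrt s+1\le2N$, the increase is at most $4N^2\mu=\tau^2/11$. By (4.4), each removal in Step 5 lowers $\Psi$ by at least $\tau^2/4$.

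*Counting iterations.* During the first $11N$ iterations we therefore have

$$\Psi+\tfrac14\tau^2\,|U_0\setminus U|\le2N\tau^2.\tag{4.5}$$

At most $8N$ indices are removed, and every iteration with $\theta<1$ removes at least one. Every iteration with $\theta=1$ raises $\sqrt s$ by at least $1/2$, so there are at most $2N$ of those. The procedure thus stops within $10N$ iterations. At that point $s\ge N^2$, and (4.5) gives the stated accuracy.

Finally, (4.5) gives $s\|x\|^2\le4/\mu$ and $\|z\|^2\le8$. Hence $\|y\|\le2/\sqrt\mu+3$ throughout, and Lemma 4.2 gives the query bound. ∎

With $U_0=[n]$ and $N\tau=\|x^*\|_1$, the accuracy is $2\|x^*\|_1^2/N^3$. The possibility of such a rate on $\ell_1$-balls was raised by Guzmán [14], and we claim no priority for that special case. Under Assumption LS, however, $\|x^*\|_1$ may be as large as $\sqrt n$. The remaining task is to find a better set $U_0$.

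### 4.4 Spectral Screening

Every direction of low curvature has substantial mass on $D$. We use this fact to impose a valid constraint on the dual variable, which forces slack on coordinates that carry low curvature. By (4.1), those coordinates carry little of $x^*$.

The random scores and the trace potential below are adapted from spectral filtering in robust statistics [15, 16]. Put

$$q=\lceil3\kappa\log(6n)\rceil,\qquad\ell=\frac1{12q}.$$

**Lemma 4.4.** *Given an $\epsilon$-solver and an integer $m$, one can compute a set $U$ such that*

$$Q+I_U\succeq\ell I,\qquad\|x_U^*\|_1\le1332\,q\kappa\epsilon/\omega,$$

*with probability at least $1-76qne^{-m/32}$. This takes at most $37q$ calls to the solver and $38mq^2$ further queries.*

*Proof.* Start with $S=[n]$. In each round let $B=I_S(I-Q)I_S$ and $w_i=(B^{2q})_{ii}$. Draw independent standard Gaussian vectors $\gamma^1,\dots,\gamma^m$, and use $mq$ queries to compute

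$$\hat w_i=\frac1m\sum_{k=1}^m(B^q\gamma^k)_i^2.$$

Each $\hat w_i$ has the law of $w_i\chi^2_m/m$. Except with probability $2ne^{-m/32}$, we therefore have $w_i/2\le\hat w_i\le3w_i/2$ for all $i$. Assume this in every round. We show below that there are at most $37q+1$ rounds, so the probability bound follows by a union bound.

*Stopping.* If $\sum_i\hat w_i\le1/4$, return $U=[n]\setminus S$. In this case $\operatorname{tr}B^{2q}\le1/2$, so $\|B\|\le2^{-1/(2q)}\le1-1/(4q)$. Hence $Q_{SS}\succeq I/(4q)$, and Lemma 2.1 gives $Q+I_U\succeq\ell I$.

*A valid dual constraint.* Otherwise $\operatorname{tr}B^{2q}\ge1/6$. The power mean inequality gives $\operatorname{tr}B^{2q+1}\ge(6n)^{-1/(2q)}\operatorname{tr}B^{2q}$. Therefore

$$\operatorname{tr}(QB^{2q})=\operatorname{tr}B^{2q}-\operatorname{tr}B^{2q+1}\le\frac1{6\kappa}\operatorname{tr}B^{2q}.$$

By Lemma 2.1, $Q+I_D\succeq I/(3\kappa)$. Taking the trace against $B^{2q}$ yields $\sum_{i\in D}w_i\ge\frac1{6\kappa}\sum_iw_i$. The same inequality holds for $\hat w$ with $18\kappa$ in place of $6\kappa$. Consequently the closed convex set

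$$P=\Big\{p\in[-\rho,\rho]^n:\ \sum_i\hat w_i\min\{\omega,\rho-|p_i|\}\ge\frac{\omega}{18\kappa}\sum_i\hat w_i\Big\}$$

contains $p^*$ and is admissible.

*Deletion.* Call the solver on $P$ to obtain $p$, and delete from $S$ the set

$$V=\{i\in S:\rho-|p_i|\ge\omega/(36\kappa)\}.$$

By (4.1), $\|x_V^*\|_1\le36\kappa\epsilon/\omega$. Since $p\in P$ and $\hat w$ is supported on $S$, the set $V$ carries at least a fraction $1/(36\kappa)$ of $\hat w$. It therefore carries at least a fraction $1/(108\kappa)$ of $w$.

Let $B'$ be the matrix of the next round, and let $\{u_k\}$ be an orthonormal eigenbasis of $B'$ on the coordinates $S\setminus V$. By Jensen's inequality,

$$\operatorname{tr}(B')^{2q}=\sum_k\langle u_k,Bu_k\rangle^{2q}\le\sum_k\langle u_k,B^{2q}u_k\rangle=\sum_{i\in S\setminus V}w_i\le\Big(1-\frac1{108\kappa}\Big)\operatorname{tr}B^{2q}.$$

The trace starts at no more than $n$ and is at least $1/6$ at every call. Hence there are at most $1+108\kappa\log(6n)\le37q$ calls. Summing the bounds on $\|x_V^*\|_1$ completes the proof. ∎

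### 4.5 Proof of Theorem 4.1

Set

$$N=\big\lceil(6000\,q\kappa/\omega)^{2/5}\big\rceil,\qquad\tau_j=2^{-j}N^{-1/2},\qquad\epsilon_j=2\tau_j^2/N.$$

We construct sets $U^{(j)}$ that satisfy the hypotheses of Lemma 4.3 with $\tau=\tau_j$. Since $\|x^*\|\le1$, we may take $U^{(0)}=[n]$.

Given $U^{(j)}$, Lemma 4.3 provides an $\epsilon_j$-solver. Let $U^{(j+1)}$ be the set that Lemma 4.4 produces from this solver. Then

$$\|x^*_{U^{(j+1)}}\|_1\le\frac{2664\,q\kappa\,\tau_j^2}{N\omega}\le\frac{2664\,q\kappa}{N^{5/2}\omega}\,N\tau_j\le N\tau_{j+1}.$$

This implies (4.3) for $\tau_{j+1}$, so the induction continues. This inequality is the source of the exponent $2/5$.

At $j=\lceil\log_2(8/\omega)\rceil$ we have $\epsilon_j\le\omega^2/32$. Call the solver once more with $P=[-\rho,\rho]^n$, for which $F_P=F$. Then (2.2) identifies the manifold.

Let $\mathcal L=\log(n\kappa M/\eta)$. Taking $m$ to be a large constant multiple of $\mathcal L$ makes the total failure probability at most $\eta$. There are $O(\mathcal L)$ stages. Each has $O(q)$ rounds, and each round costs $O(Nq\mathcal L)$ queries. The total is

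$$O(Nq^2\mathcal L^2)=O(\kappa^{14/5}M^{2/5}\mathcal L^{22/5}).$$

The algorithm is halted if it exceeds this budget, which can happen only on the failure event. ∎

## 5 A Matching Lower Bound

**Theorem 5.1.** *There is an absolute constant $\Lambda_0$ with the following property. Let $\kappa\ge2$, and suppose that*

$$\Lambda=\min\{n,\ (LR^2/\epsilon)^{1/2},\ M^{2/5}\}\ge\Lambda_0.$$

*Suppose that a randomized algorithm makes at most $N$ queries and, on every instance satisfying Assumption LS, returns a point with $F(x)-F^*\le\epsilon$ with probability at least $1/2$. Then*

$$N\ge\frac{\Lambda}{2\log^3\Lambda}.$$

*The same bound holds for identifying the manifold, with $\Lambda=\min\{n,M^{2/5}\}$.*

Throughout this section $d$ is a sufficiently large integer.

### 5.1 Wishart Matrices and Discrete Gaussians

Let $\mathcal W(m,\Sigma)$ be the law of $X^TX$, where $X$ has $m$ independent $\mathcal N(0,\Sigma)$ rows. Consider a deterministic algorithm that adaptively computes products $Wv_1,Wv_2,\dots$ with a $d\times d$ matrix $W$. We may assume that the $v_j$ are orthonormal. Let $\mathcal F_j$ be the information in the first $j$ products, and let $\Pi_j$ project onto the orthogonal complement of $v_1,\dots,v_j$.

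The following is the rectangular form of a lemma of Braverman, Hazan, Simchowitz and Woodworth [17].

**Lemma 5.2.** *Let $W\sim\mathcal W(m,I)$ and $j<d\le m$. There is an $\mathcal F_j$-measurable matrix $W_j\succeq0$ of rank at most $j$ such that, given $\mathcal F_j$, the matrix $W-W_j$ has law $\mathcal W(m-j,\Pi_j)$.*

*Proof.* Use induction, with $W_0=0$. Given $\mathcal F_j$, write $W-W_j=X^TX$ and put $u=Xv_{j+1}/\|Xv_{j+1}\|$. The next product determines $X^Tuu^TX$, which we add to $W_j$. Conditionally on $Xv_{j+1}$ and $u^TX$, the matrix $(I-uu^T)X=(I-uu^T)X\Pi_{j+1}$ is standard Gaussian on the remaining row and column spaces. ∎

For $H\succ0$, let $\Theta(H)=\sum_{\xi\in\mathbb Z^d}e^{-\xi^TH\xi/2}$. The *discrete Gaussian* with precision $H$ gives $\xi\in\mathbb Z^d$ the probability $e^{-\xi^TH\xi/2}/\Theta(H)$. Poisson summation gives

$$\sum_{\xi\in\mathbb Z^d}e^{-(\xi-u)^TH(\xi-u)/2}=\frac{(2\pi)^{d/2}}{\sqrt{\det H}}\sum_{a\in\mathbb Z^d}e^{-2\pi^2a^TH^{-1}a}\cos(2\pi\langle a,u\rangle).\tag{5.1}$$

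The sum is largest at $u=0$. Completing the square then yields the standard estimates (see Banaszczyk [18])

$$\Theta(H)\ge\frac{(2\pi)^{d/2}}{\sqrt{\det H}},\qquad\mathbb E\,e^{\langle v,\xi\rangle}\le e^{v^TH^{-1}v/2},\qquad\mathbb E\langle v,\xi\rangle^2\le v^TH^{-1}v.\tag{5.2}$$

### 5.2 A Hidden Integer Vector

Set

$$m=d+2,\qquad\beta=d^7,\qquad\sigma=e^7\sqrt{\log d},\qquad K=\lceil4\sigma\sqrt{\log d}\,\rceil.$$

Draw $(t,\xi)\in(0,1/\log d)\times\mathbb Z^d$ with density proportional to

$$t^{m/2-1}\exp\big(-\tfrac t2(\beta^{-1}+\|\xi\|^2)\big).$$

Then draw $W\sim\mathcal W(m,\Sigma)$ with $\Sigma=(I+\beta\xi\xi^T)^{-1}$.

Integrating out $t$ shows that the law of $\xi$ is proportional to $\nu(\xi)(1+\beta\|\xi\|^2)^{-m/2}$, where

$$\nu(\xi)=\Pr\big(\chi_m^2\le(\beta^{-1}+\|\xi\|^2)/\log d\big).$$

The density of $\mathcal W(m,\Sigma)$ relative to $\mathcal W(m,I)$ is $(1+\beta\|\xi\|^2)^{m/2}e^{-\beta\xi^TW\xi/2}$. The two powers cancel, so the joint law of $(\xi,W)$ is proportional to

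$$\nu(\xi)\,e^{-\beta\xi^TW\xi/2}\;\mathcal W(m,I)(dW).\tag{5.3}$$

Let $\mathcal B$ be the event that $\sigma^2d\le\|\xi\|^2\le4\sigma^2d$ and $\|W\|\le9d$.

**Lemma 5.3.** *For any randomized algorithm and any $k\le d/\log d$,*

$$\Pr\big(\mathcal B\text{ and }\|\Pi_k\xi\|^2<\tfrac12\|\xi\|^2\big)\le160\,k/d.$$

*Proof.* Condition on the random seed and fix $j<k$. By (5.3) and Lemma 5.2, the law of $\xi$ given $\mathcal F_j$ is proportional to

$$\nu(\xi)\,e^{-\beta\xi^TW_j\xi/2}\,(1+\beta\|\Pi_j\xi\|^2)^{-(m-j)/2}.$$

Let $Y\sim\chi^2_{m-j}$ be independent of everything else, and put $r=Y/(\beta^{-1}+\|\Pi_j\xi\|^2)$. Conditioning on $r$ as well cancels the last factor. The law of $\xi$ given $(\mathcal F_j,r)$ is proportional to

$$\nu(\xi)\,e^{-\xi^TH\xi/2},\qquad H=\beta W_j+r\Pi_j.$$

Here $H\succ0$ almost surely, since $W_j$ agrees with $W$ on the kernel of $\Pi_j$.

*Removing the factor $\nu$.* Let $\mathcal G_j$ be the event that $\|W_j\|\le9d$ and $1/(10\sigma^2)\le r\le4/\sigma^2$. It is determined by $(\mathcal F_j,r)$. On this event,

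$$\det H\le(4/\sigma^2)^d(1+3\beta d\sigma^2)^j\le(4e^9/\sigma^2)^d.$$

By (5.2), $\Theta(H)\ge(e^{-5}\sigma)^d=(e^2\sqrt{\log d})^d$.

By (5.1), the number of integer vectors with $\|\xi\|^2<2m\log d$ is at most

$$e^m\,\Theta(I/\log d)\le(7\sqrt{\log d})^d.$$

Since $e^2>7$, these vectors contribute at most half of $\Theta(H)$. All other vectors have $\nu(\xi)\ge1/2$, by Markov's inequality. The conditional law is thus at most four times the discrete Gaussian with precision $H$.

Since $H\succeq r\,v_{j+1}v_{j+1}^T$, (5.2) now gives

$$\mathbb E\big[\langle v_{j+1},\xi\rangle^2\mid\mathcal F_j,r\big]\le4/r\le40\sigma^2\quad\text{on }\mathcal G_j.$$

*Summing over queries.* Let $\mathcal B_j=\mathcal B\cap\{\|\Pi_j\xi\|^2\ge\frac12\|\xi\|^2\}$. The independent event $d/2\le Y\le2d$ has probability at least $1/2$, and together with $\mathcal B_j$ it implies $\mathcal G_j$. Therefore

$$\mathbb E\big[\langle v_{j+1},\xi\rangle^2\mathbf 1_{\mathcal B_j}\big]\le80\sigma^2.$$

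On the event in the lemma, $\sum_{j<k}\langle v_{j+1},\xi\rangle^2\mathbf 1_{\mathcal B_j}>\|\xi\|^2/2\ge\sigma^2d/2$. Markov's inequality completes the proof. ∎

Write $\xi=(\xi_1,\xi')$. Let $W'$ be $W$ without its first row and column, and let $w$ be its first column without the first entry. Let $\mathcal A$ be the event that $\mathcal B$ holds and

$$\xi_1=1,\qquad\|\xi\|_\infty\le K,\qquad\|W\xi\|\le d^{-2},\qquad W'\succeq\frac{I}{10\sigma^2d}.$$

**Lemma 5.4.** *There is an absolute constant $c>0$ such that $\Pr(\mathcal A)\ge c/\sqrt{\log d}$.*

*Proof.* By (5.1) and $m=d+2$, the density of $t$ is within a factor $1+o(1)$ of uniform. Hence $2\sigma^2\le1/t\le3\sigma^2$ with probability bounded below by a positive constant.

Given such a $t$, the coordinates of $\xi$ are independent discrete Gaussians with precision $t$. Formula (5.1) and its derivative in $t$ show that their variance is $(1+o(1))/t$, and that $\Pr(\xi_1=1\mid t)=(1+o(1))\sqrt{t/2\pi}$. Given also $\xi_1=1$, the bounds on $\|\xi\|$ and $\|\xi\|_\infty$ hold with probability $1-o(1)$. This follows from Chebyshev's inequality and the subgaussian bound in (5.2).

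Fix such a $\xi$. Since $\Sigma\preceq I$, the usual norm bound for Gaussian matrices gives $\|W\|\le9d$ with probability $1-o(1)$. Also $\mathbb E\,\xi^TW\xi\le m/\beta$. Hence $\|W\xi\|^2\le\|W\|\,\xi^TW\xi\le d^{-4}$ with probability $1-o(1)$.

Finally, $W'\sim\mathcal W(m,\Sigma')$ with $(\Sigma')^{-1}=I+\frac\beta{1+\beta}\xi'\xi'^T$. The inverse Wishart mean in dimension $d-1$ is $(\Sigma')^{-1}/(m-d)$. Thus

$$\mathbb E\operatorname{tr}(W')^{-1}\le\tfrac12(d+\|\xi\|^2)\le\tfrac52\sigma^2d,$$

and the condition on $W'$ holds with probability at least $3/4$. ∎

### 5.3 Proof of Theorem 5.1

**The instance.** We encode each $\xi_j$ in unary. For $2\le j\le d$ and $a\in\{\pm\frac12,\pm\frac32,\dots,\pm(K-\frac12)\}$, introduce a pair of variables $x_{ja}^+,x_{ja}^-$. There are $n_0=4K(d-1)$ variables. Put

$$s_{ja}=x_{ja}^++x_{ja}^-,\qquad u_{ja}=x_{ja}^+-x_{ja}^-,\qquad y_j=\tfrac12\sum_au_{ja},$$

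and

$$\gamma=\frac1{20dK},\qquad\delta=\frac{\gamma}{20\sigma^2d},\qquad\mu=\frac\delta8,\qquad J=\frac{1+\mu}{1+K\delta}(\gamma W'-\delta I).$$

Take $\rho=1$ and, up to an additive constant, $f(x)=\tilde f(x)-\sum_ix_i$, where

$$\tilde f(x)=\sum_{j,a}\Big[\tfrac14(s_{ja}-1)^2+\tfrac\mu4u_{ja}^2+\tfrac\delta2a\,u_{ja}\Big]+\tfrac12y^TJy+\gamma\langle w,y\rangle.$$

After the single product $We_1$, each gradient of $f$ can be computed with one product with $W$.

Assume that $\mathcal A$ holds. Then $0\prec J\preceq I/(2K)$. The Hessian $Q$ of $f$ satisfies

$$x^TQx=\tfrac12\|s\|^2+\tfrac\mu2\|u\|^2+y^TJy.$$

Since $\|s\|^2+\|u\|^2=2\|x\|^2$ and $\|y\|^2\le\frac K2\|u\|^2$, we get $0\prec Q\preceq I$.As $Q$ is invertible, $f$ is a least-squares loss. By appending a zero row to $A$, we can give $f(0)$ the same large value on all these instances. Function values then reveal nothing beyond the gradients.

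**The minimizer.** Define $\varphi=\xi'+\zeta$, where

$$\zeta=-\frac\gamma\delta\Big(I+\frac K{1+\mu}J\Big)^{-1}(W'\xi'+w).$$

Because $\xi_1=1$, we have $\|\zeta\|\le20\sigma^2d\,\|W\xi\|\le1/4$. So $\varphi_j-a$ has the sign of $\xi_j-a$, and its modulus lies in $[1/4,2K]$. Define $x^*$ by

$$u^*_{ja}=\frac{\operatorname{sgn}(\xi_j-a)+\delta(\varphi_j-a)}{1+\mu},\qquad x^{*\pm}_{ja}=\max\{\pm u_{ja}^*,0\}.$$

Since $\sum_a\operatorname{sgn}(\xi_j-a)=2\xi_j$, we have $y^*=(\xi'+K\delta\varphi)/(1+\mu)$. The definitions of $J$ and $\zeta$ then give $Jy^*+\gamma w=-\delta\varphi$. Therefore

$$\frac{\partial\tilde f}{\partial x^\pm_{ja}}(x^*)=\tfrac12(s^*_{ja}-1)\pm\tfrac12\big[\mu u^*_{ja}+\delta(a-\varphi_j)\big]=\tfrac12(s^*_{ja}-1)\big(1\mp\operatorname{sgn}u^*_{ja}\big).$$

This derivative vanishes at the positive member of each pair. At the zero member it equals

$$s^*_{ja}-1=\frac{\delta|\varphi_j-a|-\mu}{1+\mu}\in[\delta/16,\,1].$$

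It follows that $x^*$ minimizes $F$, that $E$ is its support, and that the margin is at least $\omega_0=\delta/16$. The set $E$ contains exactly one member of each pair, so $Q_{EE}\succeq\frac12I$. Also $\|x^*\|\le R_0=\sqrt{8Kd}$. Assumption LS therefore holds with $L=1$ and $\kappa=2$.

**Decoding.** The set $E$ determines $\xi$. Suppose instead that we have a point $x$ with $F(x)-F^*\le\epsilon_0=\delta d/64$. By (2.1),

$$\tfrac14\|s-s^*\|^2+\tfrac\delta{16}\|x_D\|_1\le\epsilon_0.$$

If $\operatorname{sgn}u_{ja}\ne\operatorname{sgn}u^*_{ja}$, then either $|s_{ja}-s^*_{ja}|>1/4$ or the member of this pair in $D$ has modulus above $1/4$. Each such pair contributes at least $\delta/64$ to the left side, so there are at most $d$ of them.

Put $\hat\xi_1=1$ and $\hat\xi_j=\frac12\sum_a\operatorname{sgn}u_{ja}$. Then

$$\|\hat\xi-\xi\|^2\le\|\hat\xi-\xi\|_\infty\|\hat\xi-\xi\|_1\le2Kd<\tfrac12\sigma^2d\le\tfrac12\|\xi\|^2.$$

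Now simulate the given algorithm, and finish with a product with $\hat\xi$. This uses at most $k=N+2$ products. With probability at least $\frac12\Pr(\mathcal A)$, the event $\mathcal B$ holds and $\|\Pi_k\xi\|^2<\frac12\|\xi\|^2$.

If $k\le d/\log d$, Lemmas 5.3 and 5.4 give $c/(2\sqrt{\log d})\le160/\log d$, which is false for large $d$. Hence $N>d/\log d-2$.

**Matching the parameters.** The construction has

$$n_0=O(d\log d),\qquad R_0^2/\epsilon_0=O(d^2\log^3d),\qquad R_0/\omega_0=O\big((d\log d)^{5/2}\big).$$

Take $d=\lfloor\Lambda/\log^2\Lambda\rfloor$. For large $\Lambda$, these three quantities are at most $n$, $LR^2/\epsilon$ and $M$ respectively. Pad $A$ with zero columns, and replace $F$ by $x\mapsto(LR^2/R_0^2)F(R_0x/R)$. The instances now satisfy Assumption LS with the given parameters, and accuracy $\epsilon$ suffices for decoding. Finally, $d/\log d-2\ge\Lambda/(2\log^3\Lambda)$. ∎

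### 5.4 The Complexity at Every Accuracy

**Corollary 5.5.** *Fix $\kappa\ge2$ and let $0<\epsilon\le LR^2/2$. Under Assumption LS, the randomized query complexity of reaching $F(x)-F^*\le\epsilon$ is $\min\{n,(LR^2/\epsilon)^{1/2},M^{2/5}\}$, up to factors polylogarithmic in $n$, $M$ and $LR^2/\epsilon$.*

*Proof.* The lower bound is Theorem 5.1. For the upper bound, $n+1$ queries determine $\nabla f$ completely, and FISTA needs $O((LR^2/\epsilon)^{1/2})$ queries [4]. Alternatively, identify $E$ by Theorem 4.1. The problem restricted to the coordinates in $E$ has condition number at most $\kappa$, so restarted FISTA finishes in $O(\sqrt\kappa\log(LR^2/\epsilon))$ further queries. ∎

## 6 Conclusions

When the Hessian of a sparse least-squares problem is well conditioned on the optimal manifold, finding that manifold takes $(LR/\omega)^{2/5}$ gradient evaluations in the worst case, up to logarithmic factors. This is polynomially fewer than the iterates of I-FBS may need to reach it, for any momentum sequence in $[0,1]$.

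Three questions remain open. We have not determined the optimal dependence on $\kappa$. We do not know whether a deterministic method attains the exponent $2/5$. Finally, both parts of our method rely on a constant Hessian, so the complexity for the general smooth losses considered in [2] may be different.
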